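# The Exact Minimax Risk of Tucker Tensor Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a tensor of bounded multilinear rank observed in Gaussian noise. The minimax risk of this problem was known only up to constant factors. We prove that it equals exactly the noise variance times the dimension of the model, once the core is large enough. For tensors of order $d\ge3$, side $p$ and ranks $r$, the requirement is $r^{d-1}\ge C_d\,p$, and the formula is false when $r^{d-1}\le 6p$ and $p$ is large. No assumption is made on the strength or the conditioning of the signal. When $r^{d-1}\ge C_d\,p^{d/2}$, a shrunken higher-order SVD is exactly minimax.

## 1 Introduction

The Tucker decomposition (Tucker, 1966) represents a $p_1\times\dots\times p_d$ array $M$ by a smaller $r_1\times\dots\times r_d$ core $G$ and one $p_k\times r_k$ factor $U^k$ per mode:

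$$
M_{i_1,\dots,i_d}=\sum_{j_1,\dots,j_d}G_{j_1,\dots,j_d}\,U^1_{i_1,j_1}\cdots U^d_{i_d,j_d}. \tag{1}
$$

After accounting for changes of basis in the core, the number of free parameters is

$$
D=\prod_{k=1}^d r_k+\sum_{k=1}^d r_k(p_k-r_k).
$$

This model is a standard extension of principal component analysis to multiway data. It is used in chemometrics, signal processing and data mining (Kolda and Bader, 2009), in feature extraction from images and videos (Lu et al., 2008), and, with non-negativity constraints, for learning parts-based representations (Kim and Choi, 2007).

Its statistical theory has mostly been developed for $M$ observed in Gaussian noise of variance $\sigma^2$. Zhang and Xia (2018) identified the statistical and computational limits of this problem. Error bounds of order $\sigma^2D$ and lower bounds of the same order are available (Luo et al., 2021; Han et al., 2022; see also Petrov and Zamarashkin, 2023), and Zhang and Ng (2022) obtained rates for the non-negative model. These results leave multiplicative constants undetermined. Finer expansions exist (Xia et al., 2022; Agterberg and Zhang, 2024), but they require a strong signal and so do not control the worst case. For matrices, Donoho and Gavish (2014) asked for the minimax risk over all procedures and gave a lower bound close to the parameter count. To the best of our knowledge, the corresponding question for tensors has remained open.

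We answer it for tensors with a large core. The minimax risk is then $\sigma^2D$, with no remainder term, as if the model were a linear space. We also show that our requirement on the core is necessary up to a constant factor. The estimator is a low-rank fit followed by a shrinkage step in the spirit of Efron and Morris (1972). Mode-wise shrinkage of tensors was proposed earlier by Gerard and Hoff (2017), who tuned it by unbiased risk estimation. Our analysis shows that one functional of the singular values of $M$ controls both the cost of the curvature of the model and the gain from shrinkage, and that the gain is the larger of the two.

Section 2 sets up the model and defines the estimator. Section 3 contains the results, and Section 4 discusses computation. All proofs are in Section 5.

## 2 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Let $N=p_1\cdots p_d$. The mode-$k$ unfolding of a tensor $X$ is the $p_k\times(N/p_k)$ matrix $X_{(k)}$.

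A $p_k\times p_k$ matrix $H_k$ acts on tensors by $(H_kX)_{(k)}=H_kX_{(k)}$. Matrices attached to different modes commute. Given one matrix per mode, we put $H=\prod_kH_k$ and $H_{-k}=\prod_{l\ne k}H_l$, and for a set $J$ of modes, $H_J=\prod_{k\in J}H_k$.

### 2.1 Model

Fix integers $1\le r_k\le p_k$. Let $\mathcal T$ be the set of tensors of the form (1), that is, those with $\operatorname{rank}M_{(k)}\le r_k$ for all $k$. Let $\mathcal T^+\subset\mathcal T$ be the subset obtained with a non-negative core and non-negative factors. We observe

$$
Y=M+\sigma Z,
$$

where $\sigma$ is known and the entries of $Z$ are i.i.d. $\mathcal N(0,1)$. The minimax risk over a set $\Theta$ is

$$
\mathcal R(\Theta)=\inf_{\widetilde M}\ \sup_{M\in\Theta}\ \mathbb E\|\widetilde M(Y)-M\|^2 .
$$

Let $R=r_1\cdots r_d$ be the size of the core and $n_k=R/r_k$ the size of its mode-$k$ slices. Call a mode *active* if $r_k<p_k$. From now on, the indices $k$ and $l$ range over active modes only, and all product operators act as the identity on the other modes.

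In the following conditions, $C_d\ge1$ is a sufficiently large constant depending only on $d$.

**C1.** *For every active mode, $n_k\ge C_d\,p_k$.*

**C2.** *For every active mode, $n_k\ge C_d\sqrt N$.*

Since $N\ge p_kn_k$, C2 implies C1.

### 2.2 Estimator

Let $\mathcal P$ be the set of products $P=\prod_kP_k$, where $P_k$ is an orthogonal projection of rank $r_k$. We write $Q_k=I-P_k$ and $P^\perp=I-P$, with the same accents on $Q$ as on $P$. We consider two choices of $\widehat P\in\mathcal P$, with ties broken measurably.

1. The *least squares* choice maximizes $\|PY\|$ over $\mathcal P$.
2. The *spectral* choice takes each $\widehat P_k$ to maximize $\|P_kY\|$. This is the truncated higher-order SVD of De Lathauwer et al. (2000).

**Definition 1.** *Let $\widehat X=\widehat PY$ and*

$$
\Phi_k=n_k\sigma^2\bigl(\widehat X_{(k)}\widehat X_{(k)}^\top+n_k\sigma^2I\bigr)^{-1}\widehat P_k .
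$$

*The estimator is*

$$
\widehat M=\widehat X-\frac1d\sum_k\Phi_k\widehat X .
$$

We have $0\preceq\Phi_k\preceq\widehat P_k$, so $\widehat M$ belongs to $\mathcal T$.

## 3 An exact risk formula

Let $s_{k1}\ge\dots\ge s_{kr_k}\ge0$ be the leading singular values of $M_{(k)}$, and put

$$
\Gamma(M)=\sum_k\sum_{i=1}^{r_k}\frac{n_k^2\sigma^2}{s_{ki}^2+n_k\sigma^2}.
$$

**Theorem 1.** *There are constants $C_d,c_d>0$ with the following property. Take the least squares choice under C1, or the spectral choice under C2. Then for every $M\in\mathcal T$,*

$$
\mathbb E\|\widehat M-M\|^2\le\sigma^2\bigl(D-c_d\,\Gamma(M)\bigr).
$$

The singular values of $M$ may vanish, or be spread over any number of scales. A weak direction of the signal cannot be located accurately, but the theorem says that shrinking the corresponding slice of the core more than pays for this error.

**Corollary 1.** *Under C1,*

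$$
\mathcal R(\mathcal T)=\mathcal R(\mathcal T^+)=\sigma^2D .
$$

In particular, non-negativity brings no improvement in the worst case.

When all $p_k=p$ and all $r_k=r$, C1 reads $r^{d-1}\ge C_d\,p$. The next result shows that this order cannot be improved.

**Theorem 2.** *Let $d\ge3$, $p_1=\dots=p_d=p$ and $r_1=\dots=r_d=r$. There is $p_0(d)$ such that, if $p\ge p_0(d)$ and $r^{d-1}\le6p$, then*

$$
\mathcal R(\mathcal T)>\sigma^2D .
$$

The parameter count therefore becomes exact when a slice of the core has a constant times as many entries as a column of a factor. For $r=1$ and $d=3$, limiting Bayes risks were computed by Barbier et al. (2017). The point of Theorem 2 is that the count keeps failing up to $r^{d-1}$ of order $p$.

**Remark 1.** Inactive modes are not subject to any condition, and they increase every $n_k$. In multilinear PCA one observes $q$ noisy tensors whose means share the same factors, and the sample index is an inactive mode. Corollary 1 then gives the exact risk for all ranks as soon as $q\ge C_d\max_kp_k$.

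## 4 Computation

The spectral version requires only eigendecompositions and matrix products.

> **Algorithm 1.** *Input:* $Y$, $\sigma$ and the ranks.
>
> 1. For each $k$, let $\widehat P_k$ project on the top $r_k$ eigenvectors of $Y_{(k)}Y_{(k)}^\top$.
> 2. Compute $\widehat X=\widehat PY$ and the matrices $\Phi_k$.
> 3. Return $\widehat X-d^{-1}\sum_k\Phi_k\widehat X$.

For cubic tensors of order three, this algorithm is exactly minimax when $r$ is at least a constant times $p^{3/4}$. The least squares version needs only a constant times $p^{1/2}$, but the underlying optimization is NP-hard in general (Hillar and Lim, 2013).

The scales $p$ and $p^{d/2}$ are also those found by Zhang and Xia (2018) for the squared signal strength. We do not know whether an efficient estimator can be exactly minimax between them. We have not tried to optimize $C_d$, and the sharp constant in C1 remains to be found.

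## 5 Proofs

By scaling, we take $\sigma=1$.

### 5.1 Conventions and uniform deviation bounds

Fix weights $w_k>0$ and a number $\varepsilon\in(0,1]$ such that

$$
w_k\le n_k,\qquad \sqrt{n_kp_k}\le\varepsilon w_k . \tag{2}
$$

These imply $p_k\le\varepsilon^2w_k$. Put

$$
\Gamma=\sum_k\sum_{i\le r_k}\frac{w_k^2}{s_{ki}^2+w_k}.
$$

The main case is $w_k=n_k$, for which $\Gamma=\Gamma(M)$. Other weights are used only for the spectral choice, in Section 5.6.

The letter $C$ denotes constants depending only on $d$. A random variable $\zeta\ge1$ is *tame* if, for each $q\ge1$, $\mathbb E\zeta^q$ is bounded by a constant depending only on $d$ and $q$. We write $\xi\lesssim\eta$, or $\xi=O(\eta)$, if $|\xi|\le\zeta\eta$ for a tame $\zeta$. Sums and products of tame variables are tame. If $\eta$ is deterministic, then $\xi\lesssim\eta$ implies $\mathbb E|\xi|\le C\eta$.

We use three standard facts about a centered Gaussian vector $W$ with covariance $\Sigma\preceq I$.

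* **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). With probability at least $1-2e^{-x}$, we have $|\langle W,BW\rangle-\operatorname{tr}(B\Sigma)|\le C(\|B\|\sqrt x+\|B\|_{\rm op}\,x)$.
* **Moment equivalence** (Janson, 1997, Chapter 5). A non-negative polynomial $F(W)$ of degree at most $2d$ satisfies $F\lesssim\mathbb EF$.
* **Operator norm.** If $W$ is a matrix with at most $p$ rows and $p$ columns, then $\|W\|_{\rm op}\lesssim\sqrt p$, by a union bound over nets of two spheres.

Call a tuple $H=(H_k)$ *admissible* if $\|H_k\|_{\rm op}\le1$ and $\operatorname{rank}H_k\le2r_k$ for all $k$. The distance between two tuples is

$$
\rho(H,H^\star)=\sum_kw_k\|H_k-H_k^\star\|_* .
$$

**Lemma 5.1.** *Let $W$ be a centered Gaussian tensor with covariance $\Sigma\preceq I$. Fix a tensor $X$ and an admissible $H^\star$. The following bounds hold simultaneously for all admissible $H$, with $\rho=\rho(H,H^\star)$ and $E_k=H_k-H_k^\star$:*

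(a) $\langle W,(H-H^\star)W\rangle-\operatorname{tr}\bigl((H-H^\star)\Sigma\bigr)\lesssim\varepsilon\rho$;

(b) $\langle W,(H-H^\star)X\rangle\lesssim\varepsilon\sqrt\rho\,\|X\|$;

(c) $\bigl\langle W,\bigl(H-H^\star-\sum_kE_kH^\star_{-k}\bigr)X\bigr\rangle\lesssim\varepsilon\sqrt\rho\,\max_k\|E_kX\|$.

*Proof.* We have $H-H^\star=\sum_{J\ne\emptyset}E_JH^\star_{J^c}$. We treat each $J$ separately. In (c), only sets with $|J|\ge2$ occur. Each quantity to be bounded is then a multilinear form in $(E_k)_{k\in J}$.

*Nets.* For integers $1\le\ell_k\le p_k$, let $\kappa(\ell)=\sum_{k\in J}p_k\ell_k$. Let $\mathcal B_k$ be the set of matrices of rank at most $\ell_k$ in the unit ball of either the operator or the Frobenius norm. Factoring its elements through $\mathbb R^{\ell_k}$ shows that $\mathcal B_k$ has a $1/(4d)$-net, in the same norm, of size at most $e^{Cp_k\ell_k}$ (as in Candès and Plan, 2011).

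The difference of two elements of $\mathcal B_k$ splits into two matrices of rank at most $\ell_k$ and no larger norm. Hence the supremum of the absolute value of a multilinear form over $\prod_k\mathcal B_k$ is at most twice its maximum over the product of the nets.

Apply a tail bound at level $x=(C+y)\kappa(\ell)$ to each point of this product. Since $\sum_\ell e^{-y\kappa(\ell)}\le Ce^{-y}$ for $y\ge1$, the resulting bounds hold for all $\ell$ at once, with a tame factor.

*Proof of (a) and (b).* Use operator norm balls, with $\ell_k\le2r_k$. The operator $E_JH^\star_{J^c}$ has operator norm at most $1$ and rank at most $Cn_k\ell_k$, for every $k\in J$. Choose $k$ to maximize $p_k\ell_k$. By Hanson–Wright and (2), the centered quadratic form is

$$
\lesssim\sqrt{n_k\ell_k\cdot p_k\ell_k}+p_k\ell_k\lesssim\varepsilon\sum_{l\in J}w_l\ell_l .
$$

The linear form has variance at most $\|X\|^2$, so it is $\lesssim\varepsilon\|X\|(\sum_{l\in J}w_l\ell_l)^{1/2}$.

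Now take general $E_k$, with $\nu_k=\|E_k\|_*>0$. Put $c_k=\min(2,\nu_k)$ and $\ell_k=\lceil\nu_k/2\rceil\le\min(2r_k,p_k)$. The singular values of $E_k/c_k$ lie in $[0,1]$ and sum to at most $\ell_k$. The polytope defined by these constraints has $0/1$ vertices, so $E_k/c_k$ lies in the convex hull of $\mathcal B_k$. Multilinearity, together with $c_k\le2$ and $c_k\ell_k\le2\nu_k$, gives (a) and (b).

*Proof of (c).* Let $m\in J$ and write $X=S_m\widetilde X$, where $S_m=(X_{(m)}X_{(m)}^\top)^{1/2}$ and $\|\widetilde X_{(m)}\|_{\rm op}\le1$. Then $\|E_mS_m\|=\|E_mX\|$. Apply the net argument with the Frobenius ball for $E_mS_m$ and operator norm balls for the other factors. For all matrices $E_k$ of ranks at most $\ell_k$, this gives

$$
\langle W,E_JH^\star_{J^c}X\rangle\lesssim\sqrt{\kappa(\ell)}\ \|E_mX\|\prod_{k\in J\setminus\{m\}}\|E_k\|_{\rm op}. \tag{3}
$$

For $j\ge0$, let $E_k^j$ be the SVD of $E_k$ truncated at rank $\lfloor2^j/p_k\rfloor$. Then $E_k^0=0$ because $p_k\ge2$, and $E_k^j=E_k$ for large $j$. Moreover $\|E^j_kX\|\le\|E_kX\|$ and

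$$
\|E_k^{j+1}-E_k^j\|_{\rm op}\le\min(2,\,p_k\nu_k2^{-j})\le\min(2,\,\varepsilon^2\rho\,2^{-j}).
$$

Pass from $E^j_J$ to $E^{j+1}_J$ one factor at a time. Each time, apply (3) with $m$ different from the mode being changed, which is possible since $|J|\ge2$. Here $\kappa\le d\,2^{j+1}$, and

$$
\sum_{j\ge0}2^{j/2}\min(2,\,\varepsilon^2\rho\,2^{-j})\le C\varepsilon\sqrt\rho .
$$

This proves (c). ∎

The proof of Theorem 1 starts from the identity

$$
\|\widehat M-M\|^2=\|\widehat P^\perp M\|^2+\|\widehat PZ\|^2-\frac2d\sum_k\langle Z,\Phi_k\widehat X\rangle+\frac1{d^2}\Bigl\|\sum_k\Phi_k\widehat X\Bigr\|^2. \tag{4}
$$

In Section 5.2 we construct a first-order approximation $P^\star$ of $\widehat P$ that depends on only part of the noise. Lemma 5.1 can then be applied around $P^\star$ to the rest of the noise. Sections 5.3, 5.4 and 5.5 treat the bias, variance and shrinkage terms of (4), and Section 5.6 assembles them.

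### 5.2 A first-order approximation

Write $M_{(k)}=\sum_{i\le r_k}s_{ki}u_{ki}v_{ki}^\top$, and let $P_k^0$ project on the span of $u_{k1},\dots,u_{kr_k}$. Call the index $i$ *strong* if $s_{ki}^2\ge w_k$. Let $m_k$ be the number of indices that are not strong. Then

$$
m_k\le\frac{2\Gamma}{w_k},\qquad\sum_{i\text{ strong}}s_{ki}^{-2}\le\frac{2\Gamma}{w_k^2}. \tag{5}
$$

Let $\Pi_k$ project on the span of the strong $v_{ki}$. Define an orthogonal projection $T_k$ on tensors by $(T_kX)_{(k)}=Q_k^0X_{(k)}\Pi_k$. The range of $T_k$ lies in that of $Q^0_kP^0_{-k}$, so these ranges are mutually orthogonal. Put

$$
T=\sum_kT_k,\qquad t_k=T_kZ,\qquad t=TZ,\qquad W=Z-t .
$$

The tensors $t_k$ and $W$ are independent, $W$ has covariance $I-T$, and $\mathbb E\|t\|^2\le D-R$.

Next define

$$
A_k=\sum_{i\text{ strong}}s_{ki}^{-1}\,Q_k^0Z_{(k)}v_{ki}\,u_{ki}^\top .
$$

This is a function of $t_k$, with $A_kM=t_k$ and $A_k=Q^0_kA_kP^0_k$. In particular $A_k^2=0$. Set

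$$
M^\star=\prod_k(I+A_k)\,M,\qquad b=M+t-M^\star=-\sum_{|J|\ge2}A_JM,
$$

so that $Y=M^\star+b+W$.

Let $P_k^\star$ project on the range of $(I+A_k)P_k^0$, and let $\Pi^\star_k$ project on the row space of $M^\star_{(k)}$. Then $P^\star\in\mathcal P$ and $P^\star M^\star=M^\star$. Since $Q_k^\star P_k^0=-Q_k^\star A_k$,

$$
\|P^\star_kQ^0_k\|=\|Q^\star_kP^0_k\|\le\|A_k\|. \tag{6}
$$

Each $I+A_k$ does not decrease lengths on the range of $P^0_k$. Therefore the singular values of $M^\star_{(k)}$ satisfy $s^\star_{ki}\ge s_{ki}$.

All starred objects are functions of $t$, and Lemma 5.1 will always be applied conditionally on $t$. By rescaling, it remains valid when the bound $1$ on operator norms is replaced by a tame function of $t$.

**Lemma 5.2.** *The following bounds hold.*

(i) $\|(t_k)_{(k)}\|_{\rm op}+\|(A_kM^\star)_{(k)}\|_{\rm op}\lesssim\sqrt{p_k}$, $\ \|A_k\|_{\rm op}\lesssim\varepsilon$, *and* $n_k\|A_k\|^2\lesssim\varepsilon^2\Gamma$.

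(ii) $\|b\|^2+\|A_kt\|^2\lesssim\varepsilon^2\Gamma$.

(iii) *Uniformly over $P\in\mathcal P$,*

$$
\operatorname{tr}(PT)+\|Pt\|^2+\|P_kt_k\|^2\lesssim\varepsilon^2\bigl(\rho(P,P^\star)+\Gamma\bigr).
$$

(iv) $\|W_{(k)}\Pi_k^\star\|_{\rm op}\lesssim\sqrt{p_k}$ *and* $\|Q_k^\star W_{(k)}\Pi_k^\star\|^2\lesssim\varepsilon^2\Gamma$. *For $l\ne k$, also* $\|W_{(l)}Q_k^\star A_k\Pi^\star_l\|^2\lesssim\varepsilon^2\Gamma$.

In the last expression, $Q_k^\star A_k$ acts on the tensor product of the modes other than $l$.

*Proof.* (i) The vectors $Q_k^0Z_{(k)}v_{ki}$ form a Gaussian matrix with at most $p_k$ rows and columns. This gives the bounds on $\|(t_k)_{(k)}\|_{\rm op}$ and $\|A_k\|_{\rm op}$. Put $L_k=\prod_{l\ne k}(I+A_l)$. Then $\|L_k\|_{\rm op}\lesssim1$ and $A_kM^\star=L_kt_k$, which gives the bound on $A_kM^\star$. Finally, (5) gives $\mathbb E\|A_k\|^2\le2p_k\Gamma/w_k^2$, and we use (2).

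(ii) Let $\Omega_k=p_k\sum_{i\text{ strong}}s_{ki}^{-2}u_{ki}u_{ki}^\top$. Then $\mathbb EA_k^\top A_k\preceq\Omega_k\preceq I$, and $\|\Omega_kM\|^2\le2\varepsilon^4\Gamma$ by (5). If $J$ contains two modes $k\ne l$, independence gives

$$
\mathbb E\|A_JM\|^2\le\langle M,\Omega_k\Omega_lM\rangle\le2\varepsilon^4\Gamma . \tag{7}
$$

Since $A_kt=\sum_{l\ne k}A_kA_lM$, moment equivalence proves (ii).

(iii) We have $\operatorname{tr}(PT_k)\le p_k\|P_kQ_k^0\|^2$. By (i), also $\|Pt_k\|^2\le\|P_kt_k\|^2\lesssim p_k\|P_kQ_k^0\|^2$. By (6), $\|P_kQ_k^0\|^2\le2\|P_k-P_k^\star\|_*+2\|A_k\|^2$. The claim follows from (i) and $p_k\le\varepsilon^2w_k$.

(iv) The first bound holds because $\Pi^\star_k$ is independent of $W$ and has rank at most $r_k$.

For the others, suppose that $k\in J$ and $l\notin J$. Then

$$
p_l\,\mathbb E\|A_J\Pi_l\|^2\le p_l\sum_{i\text{ strong}}\langle v_{li},\Omega_kv_{li}\rangle=\langle M,\Omega_k\Omega_lM\rangle .
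$$

By (7), $p_l\|A_k\Pi_l\|^2+p_l\|(L_l-I)\Pi_l\|^2\lesssim\varepsilon^4\Gamma$.

The operator $L_l$ maps the range of $\Pi_l$ into that of $\Pi_l^\star$. Also $\operatorname{rank}\Pi^\star_l-\operatorname{rank}\Pi_l\le m_l$. Therefore

$$
\|(I-\Pi_l)\Pi_l^\star\|^2\le m_l+\|(I-\Pi^\star_l)\Pi_l\|^2\le m_l+\|(L_l-I)\Pi_l\|^2\lesssim\varepsilon^2\Gamma/p_l .
$$

It follows that $p_l\|A_k\Pi_l^\star\|^2\lesssim\varepsilon^2\Gamma$. This quantity bounds the conditional mean of $\|W_{(l)}Q^\star_kA_k\Pi^\star_l\|^2$ given $t$.

Finally, the covariance of $W$ is at most $I-T_k\preceq P_k^0\otimes I+I\otimes(I-\Pi_k)$. Hence

$$
\mathbb E\bigl[\|Q_k^\star W_{(k)}\Pi_k^\star\|^2\,\big|\,t\bigr]\le r_k\|Q_k^\star P_k^0\|^2+p_k\|(I-\Pi_k)\Pi_k^\star\|^2\lesssim\varepsilon^2\Gamma .
$$

Moment equivalence, applied conditionally on $t$, completes the proof. ∎

### 5.3 Upper bound for the bias part

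For a random $\widehat P\in\mathcal P$, put $\alpha=\|\widehat P^\perp M^\star\|$ and $\widehat\rho=\rho(\widehat P,P^\star)$. We will repeatedly use

$$
(\widehat P_k-P_k^\star)M^\star=-\widehat Q_kM^\star,\qquad\|\widehat Q_kM^\star\|\le\alpha .
$$

We say that $\widehat P$ is *localized* if $\alpha^2\lesssim\varepsilon\Gamma$ and $\widehat\rho\lesssim\Gamma$.

By Lemma 5.1(a), Lemma 5.2(iii) and $\operatorname{tr}\widehat P=\operatorname{tr}P^\star$, every $\widehat P$ satisfies

$$
\|\widehat PW\|^2-\|P^\star W\|^2\lesssim\varepsilon(\widehat\rho+\Gamma). \tag{8}
$$

**Lemma 5.3.** *The least squares choice is localized.*

*Proof.* Let $u^\star_{ki}$ be left singular vectors of $M_{(k)}^\star$ forming a basis of the range of $P_k^\star$. Then

$$
\|\widehat P_k-P_k^\star\|_*\le2\|\widehat Q_kP_k^\star\|_*\le2\sum_i\|\widehat Q_ku^\star_{ki}\|,\qquad\sum_is_{ki}^2\|\widehat Q_ku^\star_{ki}\|^2\le\alpha^2 .
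$$

Bound $\|\widehat Q_ku^\star_{ki}\|$ by $1$ when $i$ is not strong, and apply Cauchy–Schwarz to the other terms. By (5),

$$
\widehat\rho\le C\bigl(\Gamma+\alpha\sqrt\Gamma\bigr). \tag{9}
$$

Put $\mathcal E=\widehat P-P^\star$. Expanding the optimality relation $\langle Y,\mathcal EY\rangle\ge0$ gives

$$
\alpha^2\le2\alpha\|b\|+\|b\|^2+2\langle W,\mathcal Eb\rangle+\langle W,\mathcal EW\rangle+2\langle W,\mathcal EM^\star\rangle .
$$

The first four terms are controlled by Lemma 5.2(ii), Lemma 5.1(b) and (8). For the last one, Lemma 5.1(c) gives

$$
\langle W,\mathcal EM^\star\rangle=-\sum_k\langle W,\widehat Q_kM^\star\rangle+O\bigl(\varepsilon\alpha\sqrt{\widehat\rho}\bigr).
$$

Split $\widehat Q_kM^\star=Q_k^\star\widehat Q_kM^\star+(P_k^\star\widehat Q_k)\widehat Q_kM^\star$. The mode-$k$ unfolding of the second piece has nuclear norm at most $\|P_k^\star\widehat Q_k\|\,\alpha\le\alpha(\widehat\rho/w_k)^{1/2}$. So Lemma 5.2(iv) gives

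$$
|\langle W,\widehat Q_kM^\star\rangle|\le\alpha\|Q_k^\star W_{(k)}\Pi_k^\star\|+\alpha\sqrt{\widehat\rho/w_k}\,\|W_{(k)}\Pi^\star_k\|_{\rm op}\lesssim\varepsilon\alpha\sqrt{\widehat\rho+\Gamma}.
$$

Altogether, $\alpha^2\lesssim\varepsilon\alpha\sqrt{\widehat\rho+\Gamma}+\varepsilon(\widehat\rho+\Gamma)$, and hence $\alpha^2\lesssim\varepsilon(\widehat\rho+\Gamma)$. Substituting (9) yields $\alpha^2\lesssim\varepsilon\Gamma$, and then $\widehat\rho\lesssim\Gamma$. ∎

The next lemma evaluates the expectations of terms that are linear in $W$.

**Lemma 5.4.** *Let $\widehat P$ be localized and fix $k$. Let $H_k$ and $H_k^\star$ be random matrices of rank at most $r_k$, with operator norms bounded by a tame function of $t$. Assume that $H_k^\star$ is a function of $t$, and that $F=H_k-H_k^\star$ satisfies*

$$
w_k\|F\|_*\lesssim\Gamma,\qquad\|FM^\star\|^2\lesssim\Gamma,\qquad\sqrt{w_k}\,\|(FM^\star)_{(k)}\|_*\lesssim\Gamma . \tag{10}
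$$

*Then*

$$
\mathbb E\langle W,H_k\widehat P_{-k}(M+t)\rangle=-\sum_{l\ne k}\mathbb E\langle W,H_k^\star\widehat Q_lM^\star\rangle+O(\varepsilon\Gamma).
$$

*Proof.* Compare $H=H_k\widehat P_{-k}$ with $H^\star=H_k^\star P^\star_{-k}$. We have $\rho(H,H^\star)\lesssim\Gamma$, and $\mathbb E\langle W,H^\star(M+t)\rangle=0$ by independence.

Write $M+t=M^\star+b$. Apply Lemma 5.1(b) to $b$ and Lemma 5.1(c) to $M^\star$. Up to $O(\varepsilon\Gamma)$, this leaves the stated sum and the term $\langle W,FM^\star\rangle$. The latter is bounded in absolute value by $\|W_{(k)}\Pi_k^\star\|_{\rm op}\|(FM^\star)_{(k)}\|_*\lesssim\varepsilon\Gamma$. ∎

**Lemma 5.5.** *For the least squares choice,*

$$
\mathbb E\|\widehat P^\perp M\|^2\le D-R+C\varepsilon\Gamma .
$$

*Proof.* Let $U=\widehat P^\perp(M+t)$. Then $\|U\|^2\le2\alpha^2+2\|b\|^2\lesssim\varepsilon\Gamma$, and

$$
\|\widehat P^\perp M\|^2=\|U-\widehat P^\perp t\|^2\le\|t\|^2+\|U\|^2-2\sum_k\langle U,t_k\rangle .
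$$

It suffices to prove that $\mathbb E\langle U,t_k\rangle=O(\varepsilon\Gamma)$ for each $k$.

With the other modes fixed, $\widehat P_k$ projects on a leading eigenspace of the Gram matrix of $(\widehat P_{-k}Y)_{(k)}$. Hence $\langle Y,HY\rangle=0$ for

$$
H=(\widehat Q_kA_k\widehat P_k)\widehat P_{-k}=\widehat P^\perp A_k\widehat P .
$$

Since $\widehat P(M+t)=M+t-U$, this relation reads

$$
0=\langle U,t_k\rangle+\langle U,A_k(t-U)\rangle+\langle W,HW\rangle+\langle W,(H+H^\top)(M+t)\rangle . \tag{11}
$$

The second term is $O(\varepsilon\Gamma)$ by Lemma 5.2(i)–(ii).

For the third term, let $H^\star=(Q^\star_kA_kP_k^\star)P^\star_{-k}$, so that $\rho(H,H^\star)\lesssim\Gamma$. Both $H$ and $H^\star$ have trace zero. Moreover,

$$
|\operatorname{tr}(HT)|\le\|H\|\,\|\widehat PT\|\le\sqrt{n_k}\,\|A_k\|\sqrt{\operatorname{tr}(\widehat PT)}\lesssim\varepsilon^2\Gamma,
$$

and the same holds for $H^\star$. Lemma 5.1(a) now gives

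$$
\mathbb E\langle W,HW\rangle=\mathbb E\langle W,H^\star W\rangle+O(\varepsilon\Gamma)=O(\varepsilon\Gamma).
$$

For the fourth term, we apply Lemma 5.4 to $H$ and to $H^\top$. In both cases $\|F\|_*\le2\|A_k\|_{\rm op}\|\widehat P_k-P_k^\star\|_*$. The tensor $FM^\star$ equals, respectively,

$$
-\widehat Q_kA_k\widehat Q_kM^\star-(\widehat P_k-P_k^\star)A_kM^\star\qquad\text{and}\qquad\widehat P_kA_k^\top\widehat Q_kM^\star .
$$

By Lemma 5.2(i),

$$
\|FM^\star\|^2\lesssim\alpha^2+p_k\Gamma/w_k,\qquad\|(FM^\star)_{(k)}\|_*\lesssim\alpha\|A_k\|+\sqrt{p_k}\,\Gamma/w_k .
$$

Thus (10) holds. For $H^\top$, the sum in Lemma 5.4 vanishes because $Q_k^\star M^\star=0$. For $H$, its terms satisfy

$$
|\langle W,Q_k^\star A_k\widehat Q_lM^\star\rangle|\le\alpha\,\|W_{(l)}Q_k^\star A_k\Pi_l^\star\|\lesssim\varepsilon\Gamma .
$$

Taking expectations in (11) finishes the proof. ∎

### 5.4 Upper bound for the variance part

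In this subsection and the next, $w_k=n_k$ and $\widehat P$ is any localized element of $\mathcal P$.

Let $\Psi$ be a random $p_k\times p_k$ matrix with $0\preceq\Psi\preceq I$ and rank at most $2r_k$. It may depend on all of $Z$. Lemma 5.1(a), with base tuple $(0,P^\star_{-k})$, gives

$$
\langle W,\Psi\widehat P_{-k}W\rangle=n_k\operatorname{tr}\Psi-\operatorname{tr}(\Psi\widehat P_{-k}T)+O\bigl(\varepsilon(n_k\operatorname{tr}\Psi+\Gamma)\bigr). \tag{12}
$$

In particular, the left-hand side is $\lesssim n_k\operatorname{tr}\Psi+\Gamma$.

**Lemma 5.6.** $\ \mathbb E\|\widehat PZ\|^2\le R+C\varepsilon\Gamma$.

*Proof.* We have $\mathbb E\|P^\star W\|^2\le R$ and $\mathbb E\langle W,P^\star t\rangle=0$. In view of (8) and Lemma 5.2(iii), it remains to bound $\langle W,(\widehat P-P^\star)t_k\rangle$. With $E_k=\widehat P_k-P_k^\star$,

$$
(\widehat P-P^\star)t_k=E_k\widehat P_{-k}t_k+(P_k^\star\widehat P_{-k}-P^\star)P_k^\star t_k .
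$$

The second piece contributes $O(\varepsilon\sqrt\Gamma\,\|P_k^\star t_k\|)=O(\varepsilon\Gamma)$ by Lemma 5.1(b). For the first, use Cauchy–Schwarz and (12) with $\Psi=|E_k|=(E_k^2)^{1/2}$:

$$
\langle W,E_k\widehat P_{-k}t_k\rangle^2\le\langle W,|E_k|\widehat P_{-k}W\rangle\,\langle t_k,|E_k|t_k\rangle\lesssim\Gamma\cdot p_k\|E_k\|_*\lesssim\varepsilon^2\Gamma^2 .\qquad∎
$$

### 5.5 Lower bound for the gain from shrinkage

Let $\widehat\Gamma=\sum_kn_k\operatorname{tr}\Phi_k$. Diagonalizing $\widehat X_{(k)}\widehat X_{(k)}^\top$ shows that

$$
\|\Phi_k\widehat X\|^2\le n_k\operatorname{tr}\Phi_k . \tag{13}
$$

Put $\Delta=\widehat X-M^\star=b-\widehat P^\perp(M^\star+b)+\widehat PW$. For $\Psi$ as above, apply (12) to $\widehat P_k\Psi\widehat P_k$. Together with localization and Lemma 5.2, this gives

$$
\|\Psi^{1/2}\Delta\|^2+\|\Psi^{1/2}\widehat PZ\|^2\lesssim n_k\operatorname{tr}\Psi+\Gamma . \tag{14}
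$$

In the next two proofs we fix $k$ and abbreviate

$$
n=n_k,\quad\Phi=\Phi_k,\quad X=\widehat X_{(k)},\quad G=M^\star_{(k)},\quad\Phi^\star=n(GG^\top+nI)^{-1}P_k^\star .
$$

We also write $\Delta$ for its unfolding $X-G$. Since $s^\star_{ki}\ge s_{ki}$, we have $\|\Phi^\star G\|^2\le n\operatorname{tr}\Phi^\star\le\Gamma$.

**Lemma 5.7.** *We have $\widehat\Gamma\lesssim\Gamma$ and $\mathbb E\widehat\Gamma\ge\Gamma/C$.*

*Proof.* By (13) and (14),

$$
\|\Phi G\|^2+n\|\Phi\|^2\lesssim\widehat\Gamma+\Gamma . \tag{15}
$$

Cauchy–Schwarz gives

$$
\operatorname{tr}(\Phi P^\star_k)^2\le\operatorname{tr}\bigl(\Phi(GG^\top+nI)\Phi\bigr)\cdot\frac{\operatorname{tr}\Phi^\star}n\lesssim\frac{(\widehat\Gamma+\Gamma)\Gamma}{n^2}.
$$

Also $\operatorname{tr}(\Phi Q_k^\star)\le\operatorname{tr}(\widehat P_kQ^\star_k)\lesssim\Gamma/n$. Summing over the modes gives $\widehat\Gamma\lesssim\Gamma+(\widehat\Gamma\,\Gamma)^{1/2}$, so $\widehat\Gamma\lesssim\Gamma$.

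For the lower bound, let $\widehat u_i$ be left singular vectors of $(\widehat PM)_{(k)}$ forming a basis of the range of $\widehat P_k$. The corresponding singular values, in decreasing order, are at most the $s_{ki}$. Take

$$
\Psi=\sum_i\frac n{s_{ki}^2+n}\,\widehat u_i\widehat u_i^\top .
$$

Then $\|\Psi\widehat PM\|^2\le n\operatorname{tr}\Psi\le\Gamma$, and (14) gives $\|\Psi X\|^2+n\|\Psi\|^2\lesssim\Gamma$. By Cauchy–Schwarz again,

$$
(n\operatorname{tr}\Psi)^2\le n\operatorname{tr}\Phi\cdot\operatorname{tr}\bigl(\Psi(XX^\top+nI)\Psi\bigr)\lesssim\widehat\Gamma\,\Gamma .
$$

The numbers $n\operatorname{tr}\Psi$ sum to $\Gamma$ over the modes. Hence $\Gamma\le\zeta\widehat\Gamma$ for a tame $\zeta$, and Jensen's inequality gives $\mathbb E\widehat\Gamma\ge\Gamma/\mathbb E\zeta$. ∎

**Lemma 5.8.** $\ \mathbb E\langle Z,\Phi_k\widehat X\rangle=n_k\,\mathbb E\operatorname{tr}\Phi_k+O(\varepsilon\Gamma)$.

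*Proof.* Decompose

$$
\langle Z,\Phi\widehat X\rangle=\langle\widehat Pt,\Phi\widehat X\rangle+\langle W,\Phi\widehat P_{-k}W\rangle+\langle W,\Phi\widehat P_{-k}(M+t)\rangle .
$$

The first term is $O(\varepsilon\Gamma)$ by Lemma 5.2(iii), (13) and Lemma 5.7. The second is $n\operatorname{tr}\Phi+O(\varepsilon\Gamma)$ by (12), since $0\le\operatorname{tr}(\Phi\widehat P_{-k}T)\le\operatorname{tr}(\widehat PT)$.

For the third, we apply Lemma 5.4 with $H_k=\Phi$ and $H_k^\star=\Phi^\star$. The first two conditions in (10) follow from Lemma 5.7 and (15). To check the last one, use the identities

$$
(GG^\top+nI)\Phi^\star G=nG,\qquad\Phi(XX^\top+nI)=n\widehat P_k,\qquad XX^\top-GG^\top=X\Delta^\top+\Delta G^\top .
$$

They give

$$
(\Phi^\star-\Phi)G=\frac1n\,\Phi X\Delta^\top\Phi^\star G+\frac1n\,\Phi\Delta\,G^\top\Phi^\star G+\widehat Q_k\Phi^\star G .
$$

We have $\Phi^\star GG^\top\Phi^\star\preceq n\Phi^\star$ and $\|G^\top\Phi^\star G\|_{\rm op}\le n$. Therefore

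$$
\|(\Phi^\star-\Phi)G\|_*\le\frac{\|\Phi X\|\,\|(\Phi^\star)^{1/2}\Delta\|}{\sqrt n}+\sqrt{\operatorname{tr}\Phi}\,\|\Phi^{1/2}\Delta\|+\sqrt n\,\|\widehat Q_kP_k^\star\|_* .
$$

Each term is $\lesssim\Gamma/\sqrt n$, by (13), (14) and localization. So (10) holds.

Finally, for $l\ne k$ we have $\Phi^\star\widehat Q_lM^\star=-(\widehat P_lP^\star_{-l}-P^\star)\Phi^\star M^\star$. Lemma 5.1(b) gives

$$
\langle W,\Phi^\star\widehat Q_lM^\star\rangle\lesssim\varepsilon\sqrt\Gamma\,\|\Phi^\star M^\star\|\le\varepsilon\Gamma .
$$

The third term thus has expectation $O(\varepsilon\Gamma)$. ∎

### 5.6 Conclusion of the proof of Theorem 1

Take $w_k=n_k$. Suppose that $\widehat P$ is localized and that

$$
\mathbb E\|\widehat P^\perp M\|^2\le D-R+C\varepsilon\Gamma . \tag{16}
$$

By (13), the last term of (4) is at most $\widehat\Gamma/d$. Inserting Lemmas 5.6, 5.7 and 5.8 into (4), we get

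$$
\mathbb E\|\widehat M-M\|^2\le D+C\varepsilon\Gamma-\frac1d\,\mathbb E\widehat\Gamma\le D-c_d\Gamma,
$$

provided that $\varepsilon$ is below a constant depending only on $d$. It remains to check localization and (16) for the two choices of $\widehat P$.

*Least squares choice.* Under C1, (2) holds with $\varepsilon=C_d^{-1/2}$. Lemmas 5.3 and 5.5 give the two properties.

*Spectral choice.* Under C2, (2) holds with $\varepsilon=1/C_d$, because $n_kp_k\le N$.

Fix $k$, and consider the larger model in which only mode $k$ is active. Its least squares choice is precisely $\widehat P_k$, and its core slices have size $N/p_k$. In that model we use the weight $w_k=n_k$. This satisfies (2), since $n_k\le N/p_k$ and $\sqrt N\le\varepsilon n_k$.

The objects $A_k$ and $P_k^\star$ are the same as in the original model, and the value of $\Gamma$ is no larger. Lemmas 5.3 and 5.5 therefore give

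$$
n_k\|\widehat P_k-P_k^\star\|_*\lesssim\Gamma,\qquad\|\widehat Q_k(I+A_k)M\|^2\lesssim\varepsilon\Gamma,\qquad\mathbb E\|\widehat Q_kM\|^2\le r_k(p_k-r_k)+C\varepsilon\Gamma .
$$

In the original model, $\widehat P^\perp\preceq\sum_k\widehat Q_k$ and $\widehat Q_kM^\star=L_k\widehat Q_k(I+A_k)M$, with $\|L_k\|_{\rm op}\lesssim1$. Summing over $k$ proves localization and (16).

In both cases, taking $C_d$ large enough completes the proof. ∎

### 5.7 Lower bounds

We use the formula of Guo et al. (2005). For a square-integrable $X$ independent of $Z$, the mutual information $I(s)$ between $X$ and $\sqrt sX+Z$ satisfies

$$
I(s)=\frac12\int_0^s\mathbb E\bigl\|X-\mathbb E[X\mid\sqrt uX+Z]\bigr\|^2\,du .
$$

The link between the growth of $I(s)$, the low-noise Bayes risk and dimension is classical (Wu and Verdú, 2011). We also keep track of the constant term.

**Lemma 5.9.** *Let $\Theta$ be closed under multiplication by positive scalars, and let $\mathcal M$ be a smooth embedded submanifold of dimension $D$. Let $\mathcal U\subset\mathcal M\cap\Theta$ be open in $\mathcal M$, with compact closure in $\mathcal M$. Let $X$ have a bounded continuous density $f$ on $\mathcal U$ with respect to volume, and put $h=-\mathbb E\log f(X)$. Then $\mathcal R(\Theta)\ge D$. If equality holds, then*

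$$
h\le\frac D2\log\frac{2\pi e^2\,\mathbb E\|X\|^2}D . \tag{17}
$$

*Proof.* Write $\mathcal R=\mathcal R(\Theta)$ and $v=\mathbb E\|X\|^2$. The Bayes risk at level $u$ is at most $\min(v,\mathcal R/u)$. So for large $s$,

$$
I(s)\le\frac{\mathcal R}2\Bigl(1+\log\frac{sv}{\mathcal R}\Bigr). \tag{18}
$$

On the other hand, $I(s)=-\mathbb E\log J_s$, where

$$
J_s=\int_{\mathcal U}\exp\Bigl(-\frac s2\|X-x\|^2-\sqrt s\,\langle Z,X-x\rangle\Bigr)f(x)\,d\mathrm{vol}(x).
$$

By Laplace's method, $s^{D/2}J_s\to f(X)(2\pi)^{D/2}e^{\|Z'\|^2/2}$, where $Z'$ is the projection of $Z$ on the tangent space at $X$.

The exponent in $J_s$ is at most $\|Z\|^2-s\|X-x\|^2/4$. By compactness, $s^{D/2}J_s$ is then bounded by a constant times $e^{\|Z\|^2}$, uniformly in $s$. Fatou's lemma gives

$$
\liminf_{s\to\infty}\Bigl(I(s)-\frac D2\log\frac s{2\pi e}\Bigr)\ge h .
$$

Comparing with (18) proves both claims. ∎

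Let $\mathcal M$ be the set of tensors whose active unfoldings have rank exactly $r_k$. It is non-empty when $n_k\ge r_k$ for all $k$, and it is then a smooth manifold of dimension $D$ (Koch and Lubich, 2010).

*Proof of Corollary 1.* The upper bound is Theorem 1. Consider a generic positive core and generic positive factors. At this point the map (1) is a submersion onto $\mathcal M$, so $\mathcal T^+$ contains a non-empty open subset of $\mathcal M$. Lemma 5.9 gives $\mathcal R(\mathcal T)\ge\mathcal R(\mathcal T^+)\ge D$. ∎

*Proof of Theorem 2.* Put $n=r^{d-1}$ and $x=n/p\in[1/p,6]$, and fix a small $\eta>0$.

Let $\mathcal O$ be the set of cores $G$ for which all eigenvalues of every $G_{(k)}G_{(k)}^\top$ lie in $((1-\eta)n,(1+\eta)n)$. This open set contains the superdiagonal tensor with entries $\sqrt n$, so it has positive standard Gaussian measure for each $r$. That measure tends to $1$ as $r\to\infty$, because $r/n\to0$. It is therefore at least some $c(d,\eta)>0$.

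Build $X$ by (1) from a standard Gaussian core conditioned on $\mathcal O$ and independent, uniformly distributed orthonormal factors. Then $(1-\eta)R\le\|X\|^2\le(1+\eta)R$, and Lemma 5.9 applies. The entropy of the core is

$$
h(G)\ge\frac R2\log(2\pi e)-\frac{\eta R}2+\log c(d,\eta).
$$

The tangent space of $\mathcal M$ is the orthogonal sum of the variations of the core and the variations of each of the $d$ subspaces. The volume factor for subspace $k$ is $\det(G_{(k)}G_{(k)}^\top)^{(p-r)/2}$. The law of the core is orthogonally invariant in each mode, so

$$
h=h(G)+d\log V+\frac{p-r}2\sum_k\mathbb E\log\det(G_{(k)}G_{(k)}^\top).
$$

Here $V=\prod_{i=1}^r\omega_{p-i+1}/\omega_i$ is the volume of the Grassmannian of $r$-planes in $\mathbb R^p$, and $\omega_m$ is the area of the unit sphere of $\mathbb R^m$. By Stirling's formula,

$$
\log V=\frac{pr}2\log\frac{2\pi e}p+O(r^2\log p).
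$$

We have $r\le\sqrt{6p}$, $R=xpr$ and $D=(x+d)pr-dr^2$. Therefore, as $p\to\infty$ and uniformly in $r$,

$$
\frac{2h}{pr}\ge(x+d)\log(2\pi e)+d\log x-C\eta-o(1).
$$

Suppose that $\mathcal R(\mathcal T)=D$. Then (17) gives

$$
\frac{2h}{pr}\le(x+d)\Bigl(\log(2\pi e)+1+\log\frac x{x+d}\Bigr)+C\eta+o(1).
$$

Combining the two bounds,

$$
\varphi_d(x):=x\log x+(x+d)\bigl(1-\log(x+d)\bigr)\ge-C\eta-o(1).
$$

The function $\varphi_d(x)$ is convex in $x$ and decreasing in $d$. Moreover,

$$
\varphi_3(0)=3(1-\log3)<-0.2,\qquad\varphi_3(6)=6\log6+9(1-\log9)<-0.02 .
$$

So $\varphi_d<-0.02$ on $[0,6]$ for all $d\ge3$. This is a contradiction once $\eta$ is small and $p$ is large. Since $\mathcal R(\mathcal T)\ge D$, the inequality is strict. ∎
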